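# Positive-Negative Momentum on the Sphere: A Sharp Sample Complexity Law for Learning a Neuron in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-Negative Momentum (PNM) was designed to improve generalization by amplifying stochastic gradient noise. We determine how many samples this amplification saves in a standard model of feature learning: a Gaussian single-index model with known link in dimension $d$, trained in one pass on the squared loss, with the weights renormalized after each step. For a polynomial link of information exponent $k\ge3$, we prove that the iterates of every momentum method with predetermined nonnegative weights need $\tilde\Omega(d^{k-1})$ samples, whatever its learning rates and batch sizes. For generic such links, PNM with a coefficient $\beta_0$ of suitable sign and size needs only $\tilde O(d)$. We also find the law between these extremes. For the right sign, fixed batch size and buffer decay, and $\mathrm{polylog}(d)\le|\beta_0|\le d^{1/3}-1$, the best schedule with steps of length at most $1/\mathrm{polylog}(d)$ needs $\tilde\Theta\big(d\,(d/|\beta_0|^3)^{k-2}\big)$ samples. For an explicit bounded link that depends on $d$, the gap between PNM and nonnegative momentum is exponential in a power of $d$. The gain comes from the third moment of the gradient noise, which the negative weight and the renormalization together convert into a drift.

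## 1 Introduction

Whether an optimizer can generalize better by reshaping its own stochastic gradient noise (SGN) is a basic question about training neural networks. Xie et al. (2021) proposed to do this with two momentum buffers, combined with the weights $1+\beta_0$ and $-\beta_0$. Their method, PNM, multiplies the noise of one step by a factor of order $1+|\beta_0|$. They reported lower test errors for $\beta_0>0$, and little change for $\beta_0\in[-1,0]$, where both weights are nonnegative.

**Does momentum matter?** Xie et al. explain the improvement with a PAC-Bayesian bound. That calculation treats the amplified noise as independent across steps, although PNM withdraws most of it one step later. It also compares two upper bounds, which cannot show that one method needs fewer samples than another. Later theory found that heavy-ball momentum has the same limiting dynamics as SGD, both for small learning rates (Wang et al., 2024) and in high dimension (Jagannath et al., 2025). Injected noise that is withdrawn in the next step is known to penalize sharpness (Orvieto et al., 2022).

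**Learning a hidden direction.** Single-index models allow optimizers to be compared by their sample complexity. One-pass SGD on the sphere needs $\tilde\Theta(d^{k-1})$ samples when the link has information exponent $k\ge3$ (Ben Arous et al., 2021). Barzilai and Shamir (2026) prove a lower bound of this order for unconstrained SGD on the correlation loss.

There are two main approaches to doing better. The first smooths the loss and reaches $\tilde O(d^{k/2})$ samples (Damian et al., 2023). The second transforms the labels and reaches $\tilde O(d)$ for polynomial links (Chen and Meka, 2020; Damian et al., 2024). Label transformations also arise from differentiating twice on the same sample (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024), from updating two layers in turn on the same sample (Tsiolis et al., 2025), and from changing the loss (Joshi et al., 2024). Our upper bounds use the insight of this literature that a power of the label can be more informative than the label. What is new here is the role of the signs of the momentum weights, a lower bound for all nonnegative weights, and matching bounds in $\beta_0$.

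**Contribution.** How many samples does a negative weight save? We answer this for one-pass training on the sphere, with one gradient evaluation per sample.

- We prove that PNM with constant, suitably chosen hyperparameters learns generic polynomial links from $\tilde O(d)$ samples (Theorem 1 and Corollary 1).
- We prove that the iterates of every method with predetermined nonnegative weights need $\tilde\Omega(d^{k-1})$ samples. Step sizes, batch sizes and memory are unrestricted (Theorem 2).
- We determine the sample complexity of PNM as a function of $\beta_0$, up to logarithms, under the restrictions in Table 1 (Theorem 3).
- We give a bounded, dimension-dependent link for which PNM needs $d^{1+O(\varepsilon)}$ samples and nonnegative weights need $\exp(d^{2\varepsilon}/2)$ (Corollary 2).

*Table 1. Samples needed for a fixed polynomial link with $k\ge3$, where $b=1+|\beta_0|$. The PNM rows assume a fixed batch size and buffer decay, a generic link, and the right sign of $\beta_0$.*

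| Method | Samples |
|---|---|
| SGD (Ben Arous et al., 2021) | $\tilde\Theta(d^{k-1})$ |
| Any predetermined nonnegative weights | $\tilde\Omega(d^{k-1})$ |
| PNM, $\mathrm{polylog}(d)\le b\le d^{1/3}$, best schedule with short steps | $\tilde\Theta\big(d(d/b^3)^{k-2}\big)$ |
| PNM, $b=\tilde\Theta(d^{1/3})$, constant learning rate | $\tilde O(d)$ |

Section 2 defines the model and the methods. Section 3 proves convergence of PNM, and Section 4 gives the lower bounds and the sharp law. Section 5 treats examples and Section 6 concludes. All proofs are in Appendix A.

## 2 Methodology

This section describes the setting and explains where the gain comes from.

**Notation.** The data are $x\sim\mathcal N(0,I_d)$ and $y=\sigma(\langle\theta^\star,x\rangle)+\zeta$. Here $\theta^\star$ is an unknown unit vector, and $\zeta$ is independent centered Gaussian noise with a fixed variance in $[0,1]$. The link $\sigma$ is smooth, with polynomially bounded derivatives. For a unit vector $\theta$, the test loss is
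$$f(\theta)=\tfrac12\mathbb E\big(y-\sigma(\langle\theta,x\rangle)\big)^2 .$$
Put
$$\alpha=\langle\theta,\theta^\star\rangle,\quad z=\langle\theta^\star,x\rangle,\quad u=\langle\theta,x\rangle,\quad r=(y-\sigma(u))\sigma'(u),\quad x^\perp=x-u\theta .$$
The negative spherical gradient of the loss of one sample is $rx^\perp$. Define
$$\phi_j(\alpha)=\mathbb E[\partial_z r^j],\qquad \nu(\alpha)=\mathbb E[r^2],\qquad \psi=\phi_3-\nu\phi_1,\qquad \mu=\psi(0).$$
Gaussian integration by parts gives
$$\mathbb E[r^jx^\perp]=\phi_j(\alpha)(\theta^\star-\alpha\theta),\qquad f(\theta)-f(\theta^\star)=\int_\alpha^1\phi_1 .\tag{1}$$
If $\sigma=\sum_jc_j\mathrm{He}_j$ is the Hermite expansion, then $\phi_1(\alpha)=\sum_{j\ge1}j\,j!\,c_j^2\alpha^{j-1}$. The *information exponent* $k$ is the least $j\ge1$ with $c_j\neq0$.

The initial point $\theta_0$ is uniform on the sphere. We write $\alpha_t=\langle\theta_t,\theta^\star\rangle$ and $\Pi(v)=v/|v|$, with $\Pi(0)$ arbitrary. "With high probability" means with probability at least $1-1/d$ for all large $d$.

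**Conventional Momentum.** Let $h_t$ be the negative spherical gradient at $\theta_t$ on one fresh sample. A *nonnegative method* is an iteration
$$\theta_{t+1}=\Pi(\theta_t+v_t),\qquad v_t=\sum_{j\le t}\gamma_{t,j}h_j,\qquad \gamma_{t,j}\ge0.\tag{2}$$
The weights are fixed before training and may depend on $\sigma$ and $d$. Minibatches are obtained by setting $v_t=0$ until a batch is complete. Thus (2) includes SGD, heavy-ball and Nesterov momentum in their gradient-buffer forms, and mixtures of any number of buffers, all with arbitrary schedules.

**Positive-Negative Momentum.** Now let $h_t$ be the average negative spherical gradient on $B$ fresh samples, and let $\beta_1\in[0,1)$. PNM on the sphere is
$$m_t=\beta_1^2m_{t-2}+(1-\beta_1^2)h_t,\qquad \theta_{t+1}=\Pi\big(\theta_t+(1+\beta_0)\eta_tm_t-\beta_0\eta_{t-1}m_{t-1}\big),\tag{3}$$
with $m_{-1}=m_{-2}=0$. For constant $\eta_t=\eta$, this is Algorithm 2 of Xie et al. (2021) followed by renormalization, and $\eta$ is their normalized learning rate. Under a schedule, each buffer is withdrawn at the rate at which it was added. For $\beta_1=0$, (3) is a generalized optimistic gradient step (Mokhtari et al., 2020).

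PNM is a nonnegative method when $\beta_0\in[-1,0]$. We allow both $\beta_0>0$ and $\beta_0<-1$, which differ in which buffer has the negative weight. We put $b=1+|\beta_0|$.

**Basic Idea.** Take $h\perp\theta$. Add $\rho h$ to $\theta$, renormalize, and subtract $\rho h$. The result is parallel to
$$\theta+\rho\big(1-\sqrt{1+\rho^2|h|^2}\big)h\approx\theta-\tfrac12\rho^3|h|^2h .$$
The linear term cancels and a cubic term remains. We will show that the overlap of PNM drifts by about $\eta(1-\alpha^2)(\phi_1-\kappa\psi)(\alpha)$ per step, where
$$\kappa=\frac{\beta_0^3\eta^2d}{2B^2}\cdot\frac{(1-\beta_1^2)^3}{1-\beta_1^6}.\tag{4}$$
At initialization $\phi_1$ is of order $d^{-(k-1)/2}$, whereas $\psi$ is typically of order one.

**Regularity.** One parameter controls the size of the link.

**Assumption 1.** There are numbers $q$ and $\Lambda$ with $\log^3d\le q\le\Lambda$ such that:

1. $(\mathbb E|r|^{4q})^{1/(4q)}\le\Lambda$ for every $\alpha$;
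2. $\phi_1,\phi_3,\nu$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz on $[-1,1]$;
3. $\mathbb P(|r|\ge1/\Lambda)\ge1/\Lambda$ whenever $|\alpha|\le1/2$.

Every fixed nonconstant polynomial satisfies this with $q=\log^3d$ and $\Lambda$ a power of $\log d$ (Lemma 6).

## 3 Convergence Analysis

In this section we show that the last iterate of PNM reaches the teacher from a random start. The hypothesis is that the combined drift is positive.

**Theorem 1 (Convergence of PNM).** Fix $B$ and $\beta_1$. There are constants $c,C>0$ with the following property. Let Assumption 1 hold with $\Lambda\le d^c$. Suppose that some $\kappa$ with $1/\Lambda\le|\kappa|\le1$ satisfies
$$\phi_1(\alpha)-\kappa\psi(\alpha)\ge1/\Lambda\qquad\text{for all }\alpha\in[0,1].\tag{5}$$
Run (3) with the constant learning rate $\eta=\Lambda^{-C}/d$ and the $\beta_0$ determined by (4). Then after $T=\lceil\Lambda^{C+5}d\rceil$ steps, with high probability,
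$$f(\theta_T)-f(\theta^\star)\le1/\Lambda .$$

Here $|\beta_0|$ equals $d^{1/3}$ up to a power of $\Lambda$.

## 4 Generalization Analysis

In this section we prove that the negative weight is necessary, and we determine how large it must be.

### 4.1 The lower bound for nonnegative weights

**Theorem 2 (Nonnegative momentum is limited by the mean gradient).** There is an absolute constant $C$ with the following property. Let Assumption 1 hold, and suppose that $\bar\alpha=\Lambda^C/\sqrt d\le1/2$. Let
$$n\le e^{\sqrt q}\qquad\text{and}\qquad n\sup_{|\alpha|\le\bar\alpha}\phi_1(\alpha)^2\le1 .$$
Then every nonnegative method satisfies $\max_{t\le n}|\alpha_t|\le\bar\alpha$ with high probability.

The difficulty is that momentum makes the final coefficient of a gradient depend on later normalizations, which depend on that gradient. The noise term is therefore not a martingale, and PNM exploits exactly this dependence. We show that nonnegative weights make the displacements over any two time intervals form an angle of at most about $90^\circ$. A deterministic argument then writes every iterate as a nonnegative combination of such displacements, of total length $O(\log n)$.

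### 4.2 The sharp law for PNM

Define
$$n_\star(b)=d\,(d/b^3)^{k-2}.$$

**Theorem 3 (The sample complexity of PNM).** Fix $B$, $\beta_1$ and a polynomial link of information exponent $k\ge3$. There are constants $C_0,C$ with the following property. Let $b\le d^{1/3}$. Call a deterministic schedule *admissible* if $0\le b\sqrt d\,\eta_t\le\log^{-C_0}d$ for all $t$.

1. For every admissible schedule, with high probability $|\alpha_t|\le1/\log d$ for all $t\le n_\star(b)/\log^Cd$.
2. Suppose that $\beta_0\mu<0$ and $b\ge\log^Cd$. Then there are an admissible schedule with one learning rate drop and a time $T\le n_\star(b)\log^Cd$ such that $\alpha_T\ge1-1/\log d$ with high probability.

Admissibility says that a single step is short. The schedule need not be monotone.

**Where does the exponent come from?** Near $\alpha=0$, the cubic term adds about $b^3\eta^3d$ to the overlap per step. The noise that is not withdrawn contracts the overlap by a fraction of about $(\eta+b^3\eta^3d)^2d$. The best balance is at $\eta\asymp(b^3d)^{-1/2}$, where the overlap reaches $\rho=b^{3/2}/\sqrt d$. From there, the mean gradient needs $d\rho^{-2(k-2)}=n_\star(b)$ samples.

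**How large should $\beta_0$ be?** Under admissible schedules, a constant $\beta_0$ cannot improve the exponent of SGD. With the right sign, $|\beta_0|=d^{p}$ for $0<p<1/3$ lowers it from $k-1$ to $k-1-3p(k-2)$. Nearly linear sample complexity begins at $p=1/3$.

## 5 Examples

We now apply the theorems to specific links.

**Corollary 1 (Polynomial links).** Fix $B$, $\beta_1$ and a polynomial link with $k\ge3$. There is a constant $C$ such that, with high probability:

1. Any given nonnegative method has excess test loss $\operatorname{Var}\sigma(z)-o(1)$ throughout its first $d^{k-1}/\log^Cd$ samples.
2. If $\mu\ne0$, PNM with suitable constant $\eta$ and $\beta_0$ has excess test loss $o(1)$ after at most $d\log^Cd$ samples.

Moreover, $\mu\ne0$ for every odd Hermite polynomial of degree at least three. It also holds for almost every link in $\operatorname{span}(\mathrm{He}_k,\dots,\mathrm{He}_p)$ whenever $p>k$.

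High-frequency links are a classical source of vanishing gradients (Shamir, 2018). Two nearby frequencies produce a slow beat, which the third moment detects.

**Corollary 2 (An exponential gap).** Fix $B$ and $\beta_1$. There are $\varepsilon_0,C>0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0]$. Let $\omega=d^\varepsilon$ and
$$\sigma(u)=\cos(\omega u)+\sin((\omega+1)u).$$
With high probability, any given nonnegative method has excess test loss $1-o(1)$ throughout its first $\exp(d^{2\varepsilon}/2)$ samples. With high probability, PNM with suitable constant $\eta$ and $\beta_0>0$ has excess test loss $o(1)$ after at most $d^{1+C\varepsilon}$ samples.

## 6 Conclusion

For one-pass learning of a neuron on the sphere, a negative momentum weight can improve generalization by more than any predetermined choice of learning rates, batch sizes and nonnegative weights. The useful part of SGN is its third moment, which a Gaussian noise model discards.

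The mechanism uses the renormalization step, and we make no claim about unconstrained deep networks. The polynomial upper bounds need $\mu\neq0$, which excludes even links, and the useful sign of $\beta_0$ depends on the link. The lower bounds concern the iterates. They do not cover data-dependent weights, as in Adam, or estimators computed from the trajectory afterwards.

## Appendix A: Proofs

Write $v^\star=\langle v,\theta^\star\rangle$, and write $\|\cdot\|_q$ for the $L^q$ norm. The symbol $\tilde O(x)$ denotes a quantity of absolute value at most $\Lambda^Cx$. The hidden exponent may depend on $B$ and $\beta_1$, and in Section A.3 on $\sigma$. It never depends on the exponents that we later choose to be large. Intervals of time are sets of consecutive integers.

For real martingale differences $\xi_j$ and $q\ge2$, Rio (2009) proves
$$\Big\|\sum_j\xi_j\Big\|_q^2\le(q-1)\sum_j\|\xi_j\|_q^2 .\tag{6}$$
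A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. We use this for at most $e^{O(\sqrt q)}$ variables, so all such bounds hold together with high probability.

### A.1 Proof of Theorem 1

We first prove three lemmas on PNM, which are also used for Theorem 3. Let $T$ be polynomial in $d$, and set $\eta_t=0$ outside $[0,T)$. Put $s_t=\eta_t\sqrt d$. Throughout, assume
$$b\le d^{2/5},\qquad bs_t\le\delta,$$
where $1/\delta$ is a sufficiently large power of $\Lambda$.

We have $m_t=\sum_{l\ge0}a_lh_{t-l}$, where $h_j=0$ for $j<0$. Here $a_l=(1-\beta_1^2)\beta_1^l$ for even $l\ge0$, and $a_l=0$ otherwise. Thus $\sum_l a_l=1$, and the second factor in (4) is $\sum_l a_l^3$. Let $r_{t,i}$ be the value of $r$ on sample $i$ of batch $t$, and put
$$Q_t=B^{-2}\sum_ir_{t,i}^2,\qquad M_t=\sum_la_l^2Q_{t-l}.$$
Assumption 1 and Gaussian concentration show that, with high probability, for all distinct $t,j\le T$,
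$$Q_t,\ h_t^\star=\tilde O(1),\qquad |h_t|^2=dQ_t+\tilde O(\sqrt d),\qquad\langle h_t,h_j\rangle=\tilde O(\sqrt d),\qquad \alpha_0=\tilde O(d^{-1/2}).\tag{7}$$
We work on this event. In particular, $|m_t|^2=dM_t+\tilde O(\sqrt d)$.

Fix a constant $\lambda>1$ and define
$$\bar s_t=\max_j\lambda^{-|t-j|}s_j,\qquad \tau_t=\bar s_t+b^3\bar s_t^3\le2b\bar s_t\le2\delta .$$
Then $\bar s_{t\pm l}\le\lambda^l\bar s_t$. Estimates across a lag $l$ will carry an extra factor $O(\lambda^{Cl})$ with $C$ absolute, which we indicate by $\tilde O_l$. We take $\lambda$ so close to $1$ that these factors are summable against $a_l$.

Following the change of variables of Xie et al. (2021), let $w_t=\theta_t-\beta_0\eta_{t-1}m_{t-1}$. Let $N_t$ be the norm divided out in step $t$. Then (3) gives the exact identity
$$w_{t+1}=\frac{w_t+\chi_t\eta_tm_t}{N_t},\qquad\chi_t=1-\beta_0(N_t-1).\tag{8}$$

**Lemma 1.** For all $t\le T$:

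(a) $N_t$ and $|w_t|$ are $1+\tilde O(b^2\bar s_t^2)$. Hence $\chi_t=1+\tilde O(b^3\bar s_t^2)$ and $\chi_ts_t=\tilde O(\tau_t)$.

(b) $\langle w_t,m_t\rangle$ and $\langle w_t,m_{t-1}\rangle$ are $\tilde O(\sqrt d\,\tau_t)$.

(c) $\chi_t=1-\frac12\beta_0^3(s_t^2M_t-s_{t-1}^2M_{t-1})+\tilde O(b^2\bar s_t\tau_t)$.

*Proof.* (a) The vector added in step $t$ has length $\tilde O(b\bar s_t)$, and so does $\theta_{t+1}-\theta_t$. Since $h_j\perp\theta_j$, it follows that $\langle\theta_t,h_{t-l}\rangle=\tilde O_l(b\bar s_t\sqrt d)$. Summing against $a_l$ shows that $\langle\theta_t,m_t\rangle$ and $\langle\theta_t,m_{t-1}\rangle$ are $\tilde O(b\bar s_t\sqrt d)$. Expanding $N_t^2$ and $|w_t|^2$ proves (a). In particular, $\lambda^{-1}\le N_t\le\lambda$.

(b) By (7), $\langle w_j,h_j\rangle=-\beta_0\eta_{j-1}\langle m_{j-1},h_j\rangle=\tilde O(b\bar s_j)$. By (8), step $i\ge j$ adds $\tilde O(\sqrt d\,\tau_i)$ to $\langle w_i,h_j\rangle$ and then divides by $N_i$. Since $b\le\sqrt d$, we get $\langle w_t,h_{t-l}\rangle=\tilde O_l(\sqrt d\,\tau_t)$. Now sum against $a_l$.

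(c) Subtract $1=|w_t+\beta_0\eta_{t-1}m_{t-1}|^2$ from $N_t^2=|w_t+(1+\beta_0)\eta_tm_t|^2$. By (b),
$$N_t^2-1=\beta_0^2(s_t^2M_t-s_{t-1}^2M_{t-1})+\tilde O\big(b\bar s_t\tau_t+b\bar s_t^2+b^2\bar s_t^2/\sqrt d\big).$$
By (a), $N_t-1=\frac12(N_t^2-1)+\tilde O(b^4\bar s_t^4)$. Each of these errors is $\tilde O(b\bar s_t\tau_t)$. Multiplying by $\beta_0$ proves (c). ∎

Put $A_t=w_t^\star/|w_t|$. Equation (8) and Lemma 1 give
$$A_{t+1}=\Big(A_t+\frac{\chi_t\eta_tm_t^\star}{|w_t|}\Big)\big(1+\tilde O(\tau_t^2)\big),\qquad\alpha_t=A_t\big(1+\tilde O(b^2\bar s_t^2)\big)+\tilde O(d^{-1/2}).\tag{9}$$

**Lemma 2.** Let $|\beta_0|\ge1$. Let $I$ be an interval on which $\eta_t=\eta$ and $\bar s_t=\eta\sqrt d$, and suppose that (4) gives $|\kappa|\le1$. Put $F(\alpha)=(1-\alpha^2)(\phi_1-\kappa\psi)(\alpha)$. With high probability, for every $J=[t_0,t_1)\subset I$,
$$A_{t_1}-A_{t_0}=\eta\sum_{t\in J}\Big[F(\alpha_t)+\tilde O\big(|\kappa|b^{-1/2}+\eta d(|A_t|+\eta)\big)\Big]+\tilde O\big(\eta\sqrt{|J|}\big).\tag{10}$$

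*Proof.* Let $s=\eta\sqrt d$. Then $b^3s^2=O(|\kappa|)$ and $\tau_t=O(s)$. By (9) and Lemma 1,
$$A_{t+1}-A_t=\eta m_t^\star-\tfrac12\eta\beta_0^3s^2(M_t-M_{t-1})m_t^\star+\tilde O\big(\eta|\kappa|/b+s^2(|A_t|+\eta)\big).$$
The first step of $I$ has an additional error $\tilde O(\eta)$.

By (1), given the past, $h_t^\star$ and $Q_t$ have means and covariance
$$\bar h_t=(1-\alpha_t^2)\phi_1(\alpha_t),\qquad\bar Q_t=\nu(\alpha_t)/B,\qquad \Gamma_t=B^{-2}(1-\alpha_t^2)\psi(\alpha_t).$$
Shifting the range of summation by $l$ costs $\tilde O(l)$. Hence (6) gives $\sum_Jm_t^\star=\sum_J\bar h_t+\tilde O(\sqrt{|J|})$.

For the cubic term, write
$$(M_t-M_{t-1})m_t^\star=\sum_{i,l\ge0}(a_i^2-a_{i-1}^2)a_l\,Q_{t-i}h_{t-l}^\star .$$
We claim that
$$\sum_{t\in J}Q_{t-i}h_{t-l}^\star=\sum_{t\in J}\big(\bar Q_t\bar h_t+\mathbf 1_{i=l}\Gamma_t\big)+(1+i+l)\,\tilde O\big(\sqrt{|J|}+bs|J|\big).$$
For $i=l$, this follows from a shift and (6). For $j=l-i>0$, shift, discard the terms with $t+j\notin J$, and use
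$$Q_{t+j}h_t^\star-\bar Q_t\bar h_t=(Q_{t+j}-\bar Q_{t+j})h_t^\star+\bar Q_t(h_t^\star-\bar h_t)+(\bar Q_{t+j}-\bar Q_t)h_t^\star .$$
The first two terms are martingale differences with $L^q$ norms $\tilde O(1)$. The third is $\tilde O(jbs)$, because $\nu$ is Lipschitz and each step has length $\tilde O(bs)$. The case $i>l$ is symmetric. This proves the claim.

We have $\sum_i(a_i^2-a_{i-1}^2)=0$, so the terms $\bar Q_t\bar h_t$ cancel. Since $a_la_{l-1}=0$, the coefficient of $\Gamma_t$ is $\sum_la_l^3$. Finally $bs=O(b^{-1/2})$, which gives (10). ∎

**Lemma 3.** In the setting of Lemma 2, let $0<g\le1$ and $0<\eta d\rho_+\le1$. Suppose that the bracket in (10) is at least $2g$ whenever $A_t\in[\rho_-,\rho_+]$. Then there is $\Delta=\tilde O(\eta/g)$ with the following property. If $t_0\in I$ and $\min(A_{t_0},\rho_+)\ge\rho_-+2\Delta$, then $A_t\ge\rho_+-2\Delta$ from time $t_0+1+(\rho_+-\rho_-)/(\eta g)$ until the end of $I$.

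*Proof.* We have $\tilde O(\sqrt{|J|})\le g|J|+\tilde O(1/g)$. So over any interval $J$ during which $A_t$ stays in $[\rho_-,\rho_+]$, it gains at least $\eta g|J|-\Delta$. It therefore cannot exit below $\rho_-$, and it exceeds $\rho_+$ within the stated time. By (9), a step from above $\rho_+$ lands above $\rho_+-\tilde O(\eta+\eta^2d\rho_+)\ge\rho_+-\Delta$. After such a step it loses at most another $\Delta$ before exceeding $\rho_+$ again. ∎

*Proof of Theorem 1.* For $C$ large and then $c$ small, (4) gives $d^{1/3}\le b\le d^{2/5}$ and $bs_t=O(d^{-1/6})$. So the lemmas apply on $[0,T)$.

The function $\phi_1-\kappa\psi$ is $4\Lambda^2$-Lipschitz. By (5), it is at least $1/(2\Lambda)$ on $[-\Lambda^{-4},1]$. Take $\rho_-=-\Lambda^{-4}/2$ and $\rho_+=1-\Lambda^{-2}/2$. By (9), $\alpha_t-A_t=\tilde O(d^{-1/3})$. Hence $F(\alpha_t)\ge\Lambda^{-3}/8$ whenever $A_t\in[\rho_-,\rho_+]$.

The error in the bracket of (10) is $\tilde O(d^{-1/6}+\Lambda^{-C})$. So Lemma 3 applies with $g=\Lambda^{-4}$, $t_0=0$ and $\Delta=\tilde O(1/d)$. It gives $\alpha_T\ge1-\Lambda^{-2}$. By (1), the excess loss is at most $1/\Lambda$. ∎

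### A.2 Proof of Theorem 2

For an interval $I\subset[0,n)$, let $U_I=\sum_{t\in I}v_t$. Call $\theta_0$ and the vectors $U_I$ *atoms*. The key property is that, for all atoms $U,U'$,
$$\langle U,U'\rangle\ge-\epsilon|U||U'|,\qquad|U^\star|\le\epsilon|U| .\tag{11}$$

**Lemma 4.** Suppose that each $h_j=r_jx_j^\perp$ is computed at a point determined by the past, with overlap in $[-\bar\alpha,\bar\alpha]$. Under the hypotheses of Theorem 2, (11) holds with high probability for some $\epsilon=\tilde O(d^{-1/2})$.

*Proof.* For coefficient vectors $p,p'$, define
$$V(p)=\sum_jp_jx_j^\perp,\qquad H(p,p')=\sum_{i\ne j}p_ip'_j\langle x_i^\perp,x_j^\perp\rangle .$$
Call $p$ *basic of size* $|c|$ if $p=(c_j)_j$ or $p=(c_jr_j)_j$ for a deterministic vector $c$. Let $\xi_j$ be $x_j^\perp$ or $r_jx_j^\perp$, accordingly.

By (1), the conditional mean of $\xi_j$ has length at most $n^{-1/2}$. For a vector $e_j$ determined by the past, $\langle\xi_j,e_j\rangle$ has conditional $L^q$ norm $\tilde O(|e_j|)$. Since $\sum_j|c_j|\le\sqrt n|c|$, inequality (6) gives
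$$\Big\|\sum_jc_j\langle\xi_j,e_j\rangle\Big\|_q=\tilde O(|c|)\max_j\big\||e_j|\big\|_q .$$
Taking coordinate vectors for $e_j$ and applying Minkowski's inequality shows that the partial sums of $V(p)$ have length $\tilde O(\sqrt d|c|)$ in $L^q$. Next take for $e_j$ the partial sums of $V(p')$, or $\theta^\star$, or $\theta_0$. For basic $p,p'$ of sizes $|c|,|c'|$, we obtain the following bounds in $L^q$, and hence with high probability:
$$H(p,p')=\tilde O(\sqrt d\,|c||c'|),\qquad V(p)^\star,\ \langle V(p),\theta_0\rangle=\tilde O(|c|).\tag{12}$$

Each $U_I$ equals $V((c_jr_j)_j)$ for a deterministic $c\ge0$. Put $S_I^2=\sum_jc_j^2r_j^2$. We must replace $|c|$ by $S_I$ in (12).

Sort the entries of $c$ in decreasing order, and split them into consecutive groups of size $L=\lceil\Lambda q\rceil$. By Assumption 1, each full group contains an index with $|r_j|\ge1/\Lambda$, except with probability $e^{-q}$. Let $\tilde c$ be $c$ with its first group set to zero. Comparing each group with the preceding one gives $|\tilde c|^2\le L\Lambda^2S_I^2$.

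Thus $(c_jr_j)_j$ is the basic vector $(\tilde c_jr_j)_j$, of size $\tilde O(S_I)$, plus a combination of coordinate vectors whose coefficients have absolute sum at most $\sqrt LS_I$. Coordinate vectors are basic of size one. Apply (12) to all these basic vectors and use bilinearity. If $c'$ belongs to the interval $I'$, then
$$\langle U_I,U_{I'}\rangle=\sum_jc_jc_j'r_j^2|x_j^\perp|^2+\tilde O(\sqrt d\,S_IS_{I'}),\qquad U_I^\star,\ \langle U_I,\theta_0\rangle=\tilde O(S_I).$$
The sum is nonnegative because the weights are. Also $|x_j^\perp|^2\ge d/2$ for all $j$ with high probability, so $|U_I|^2\ge dS_I^2/4$. Together with $\alpha_0=\tilde O(d^{-1/2})$, this proves (11). ∎

The next lemma is deterministic. Its first step uses a dyadic decomposition in the manner of Young (1936).

**Lemma 5.** Let $\ell=\lceil\log_2n\rceil+1$ and $\varrho=1/(24\ell)$. If (11) holds with $\epsilon\le\varrho^2/288$, then $|\alpha_t|\le48\epsilon/\varrho$ for all $t\le n$.

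*Proof.* Let $[v]$ be the infimum of $\sum_i\lambda_i|U_i|$ over all representations $v=\sum_i\lambda_iU_i$ by atoms with $\lambda_i\ge0$. This gauge is subadditive, and where it is finite,
$$|v|\le[v],\qquad\langle v,v'\rangle\ge-\epsilon[v][v'],\qquad|v^\star|\le\epsilon[v].$$

For adjacent intervals, (11) gives $|U_{J\cup J'}|^2\ge(1-\epsilon)(|U_J|^2+|U_{J'}|^2)$. Given disjoint subintervals $J_i$ of $J$, complete them to a partition and merge neighbors in at most $\ell$ rounds. This yields
$$\sum_i|U_{J_i}|^2\le2|U_J|^2.\tag{13}$$

Define $W_0=\theta_0$, $R_t=|W_t|$ and $W_{t+1}=W_t+R_tv_t$. Then $\theta_t=W_t/R_t$ as long as the $R_t$ are positive. Put $Y_J=\sum_{t\in J}R_tv_t$. Split time into consecutive blocks $I$, ending each block as soon as $|U_I|\ge\varrho$. The last block may be incomplete.

*Step 1: one block.* Let the block start at $t_0$, with $R=R_{t_0}>0$. We claim that every subinterval $J$ of the block satisfies
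$$\tfrac23R|U_J|\le|Y_J|\le[Y_J]\le\tfrac43R|U_J|.\tag{14}$$
We use induction on the last element $t$ of $J$. For $t_0\le i<j\le t$, the induction hypothesis gives
$$|R_j-R_i|\le|Y_{[i,j)}|\le2R|U_{[i,j)}| .$$
Since $|U_{[t_0,j)}|<\varrho$, it follows that $|R_j-R|\le R/12$. By (13), the squared oscillations of $(R_j)$ over disjoint subintervals of $J$ sum to at most $8R^2\varrho^2$.

Bisect $J$ repeatedly down to single points, and let $\hat K$ denote the parent of a node $K$. Telescoping along each branch gives
$$Y_J=\Big(\min_{j\in J}R_j\Big)U_J+E,\qquad E=\sum_{K\ne J}\Big(\min_{j\in K}R_j-\min_{j\in\hat K}R_j\Big)U_K .$$
Each coefficient in $E$ is nonnegative and at most the oscillation over $\hat K$. By Cauchy–Schwarz and (13), one level of the tree contributes at most
$$(16R^2\varrho^2)^{1/2}(2|U_J|^2)^{1/2}\le6R\varrho|U_J|$$
to $[E]$. There are at most $\ell$ levels, so $[E]\le R|U_J|/4$. This proves (14).

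*Step 2: all blocks.* Let $D=24/\varrho$. We claim that $R_t\ge1$ and $[W_t]\le DR_t$ at time $0$ and at the end of every complete block. This is clear at time $0$.

For a complete block $I=[t_0,t_1)$, put $R=R_{t_0}$ and $y=|Y_I|$. By (14), $y\ge\frac23\varrho R$ and $[Y_I]\le2y$. Therefore
$$R_{t_1}^2\ge R^2+y^2-4\epsilon DRy\ge R^2+\tfrac12y^2\ge(R+2y/D)^2 .$$
The second inequality uses $4\epsilon D\le\varrho/3$. The third uses $4R/D\le y/4$ and $4/D^2\le1/4$. Hence $[W_{t_1}]\le DR+2y\le DR_{t_1}$, which proves the claim.

At any other time $t$, (14) gives $[W_t]\le(D+2\varrho)R$ and $R_t\ge\frac{11}{12}R$, where $R$ refers to the start of the current block. So $[\theta_t]\le2D$ at all times, and $|\alpha_t|\le2D\epsilon$. ∎

*Proof of Theorem 2.* Modify the method as follows: whenever $|\alpha_t|>\bar\alpha$, compute $h_t$ at a fixed unit vector orthogonal to $\theta^\star$. Lemma 4 applies to the modified method. Since $\ell\le\Lambda$, Lemma 5 shows that its overlaps never exceed $\bar\alpha$ in absolute value, provided $C$ is large. On this event the modification is never used. ∎

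### A.3 Proof of Theorem 3

**Lemma 6.** Fix $B$ and a nonconstant polynomial link.

(a) There is $c_1>0$ such that, whenever $|\alpha_t|\le1/2$, the conditional probability that $Q_t$ lies within $c_1$ of any given number is at most $1/4$.

(b) Assumption 1 holds with $q=\log^3d$ and $\Lambda$ a power of $\log d$.

(c) If $\mu\neq0$, there are $c_0,\kappa_0\in(0,1)$ such that $\kappa\mu<0$ and $|\kappa|\le\kappa_0$ imply
$$(\phi_1-\kappa\psi)(\alpha)\ge c_0(\alpha^{k-1}+|\kappa|)\qquad\text{for }\alpha\in[0,1].$$

*Proof.* (a) Given $\alpha_t\in[-\frac12,\frac12]$, the variable $Q_t$ is a nonconstant polynomial in Gaussian variables, so its law has no atoms. This law is weakly continuous in $\alpha_t$. If (a) failed for every $c_1$, compactness and tightness would produce an atom.

(b) Gaussian hypercontractivity gives $\|r\|_{4q}\le q^{O(1)}$. The functions $\phi_1,\phi_3,\nu$ are fixed polynomials. The third condition follows from (a) with $B=1$.

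(c) We have $\phi_1\ge k\,k!\,c_k^2\alpha^{k-1}$ on $[0,1]$. On a fixed neighborhood of $0$, $-\kappa\psi\ge|\kappa\mu|/2$. On the rest of $[0,1]$, $\phi_1$ is bounded below and dominates $|\kappa\psi|$ if $\kappa_0$ is small. ∎

*Proof of the upper bound.* Choose $C_1$ large, and put $\rho_1=\Lambda^{-C_1}b^{3/2}/\sqrt d$. Then require $b$ to exceed a sufficiently large power of $\Lambda$. Quantities of size $\tilde O(d^{-1/2})$ are now negligible compared with $\Lambda^{-3}\rho_1$.

For the first $d$ steps, use the rate $\eta'\asymp(b^3d)^{-1/2}$ for which $|\kappa|=\kappa_0$. It is admissible, because $b\sqrt d\,\eta'=O(b^{-1/2})$. We have $F(0)=\kappa_0|\mu|$. When $|A_t|\le\rho_1$, the error in the bracket of (10) is $\tilde O(b^{-1/2}+\Lambda^{-C_1})$. So Lemma 3 applies on $[-\rho_1,\rho_1]$ with a constant $g$. Since $\rho_1/\eta'=o(d)$, it gives $A_d\ge\rho_1/2$.

Then drop the rate to $\eta''=\Lambda^{-C_1}\rho_1^{k-2}/d\le\eta'$. After $O(\log d)$ steps, $\bar s_t=\eta''\sqrt d$. By (9), we still have $A_t\ge\rho_1/3$ at that time.

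Suppose that $A_t\in[\rho_1/6,1-\Lambda^{-2}]$. Then (9) and Lemma 6(c) give $F(\alpha_t)\ge c\Lambda^{-2}(A_t^{k-1}+|\kappa|)$ for a constant $c>0$, with the new value of $\kappa$. The error in the bracket is $\tilde O(|\kappa|b^{-1/2}+\Lambda^{-C_1}A_t^{k-1})$. So the bracket is at least $2\Lambda^{-3}A_t^{k-1}$.

Apply Lemma 3 successively on $[\rho/2,\min(3\rho,1-\Lambda^{-2})]$, for $\rho=2^i\rho_1/3$ and $i=0,1,\dots$, until the upper endpoint is $1-\Lambda^{-2}$. Take $g=\Lambda^{-3}(\rho/2)^{k-1}$. Then $\Delta=\tilde O(1/(d\rho))\le\Lambda^{-3}\rho$. Each stage before the last raises the lower bound on $A_t$ from $\rho$ to $2\rho$, and each stage takes $\tilde O(\rho^{2-k}/\eta'')$ steps. The total is at most $n_\star(b)$ times a power of $\Lambda$. After the last stage, $\alpha_t\ge1-1/\log d$. ∎

*Proof of the lower bound.* Let $T=\lfloor n_\star(b)/\log^Cd\rfloor$ and $\bar\alpha=\Lambda^{C_2}b^{3/2}/\sqrt d$, with $C_2$ chosen below.

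Suppose first that $\bar\alpha>1/\log d$. Then $BT\le d/\log^4d$ if $C$ is large. All iterates lie in the span of $\theta_0$ and the inputs, which is a uniformly random subspace of dimension at most $BT+1$. With high probability, the projection of $\theta^\star$ on it has length at most $1/\log d$. So we may assume that $\bar\alpha\le1/\log d$.

*Step 1: the total weight of each gradient.* Let $R_t=\prod_{j<t}N_j$. By (8), $R_tw_t=\theta_0+\sum_{j<t}R_j\chi_j\eta_jm_j$. Define
$$G_j=\sum_{l\ge0}a_lR_{j+l}\chi_{j+l}\eta_{j+l},\qquad Y_t=\theta_0+\sum_{j<t}G_jh_j .$$
These depend on the future, and we use only pathwise bounds on them. Let $\bar\eta_t=\sum_la_l\eta_{t+l}=O(\bar s_t/\sqrt d)$, which is deterministic. Lemma 1(a) gives
$$G_t=R_t\bar\eta_t+\tilde O(R_tb^3\bar s_t^3/\sqrt d)=\tilde O(R_t\tau_t/\sqrt d).\tag{15}$$

The vector $Y_t-R_t\theta_t$ consists of the terms with $j<t\le j+l$ in the definition of $Y_t$, together with $-R_t\beta_0\eta_{t-1}m_{t-1}$. It is thus a combination of the $h_j$ with $j<t$, whose coefficients have absolute sum $\tilde O(R_tb\bar s_t/\sqrt d)$. By (7),
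$$|Y_t|=R_t(1+\tilde O(\delta)),\qquad Y_t^\star=R_t\big(\alpha_t+\tilde O(d^{-1/2})\big),\qquad\langle Y_t,h_t\rangle=\tilde O(R_tb\bar s_t).\tag{16}$$
Since $b\le d^{1/3}$, it follows that
$$|Y_{t+1}|^2-|Y_t|^2=dG_t^2Q_t+\tilde O(d^{-1/6}R_t^2\tau_t^2).\tag{17}$$

Let $1/\delta_1$ be a large power of $\Lambda$. Choose $C_0$ so that $\delta_1/\delta$ is also a large power of $\Lambda$. Split $[0,T)$ into deterministic *epochs* $I=[t_0,t_1)$ with $\delta_1\le\sum_I\tau_t^2\le2\delta_1$. The last epoch may be incomplete, with a smaller sum. By (15)–(17), $\log|Y_t|$ varies by $\tilde O(\delta_1)$ in an epoch. So $|Y_t|/|Y_{t_0}|$ and $R_t/R_{t_0}$ stay in $[\frac12,2]$.

*Step 2: the norm grows in each epoch.* We claim that each complete epoch on which $|\alpha_t|\le1/2$ satisfies
$$|Y_{t_1}|\ge(1+\Lambda^{-C_3})|Y_{t_0}|\tag{18}$$
for a constant $C_3$ that does not depend on $C_2$.

Call $t$ a *peak* if $\bar s_t=s_t$. For any $t$, an index $j$ attaining the maximum in the definition of $\bar s_t$ is a peak, and $\tau_t\le\lambda^{-|t-j|}\tau_j$. Let $P$ be the set of peaks in $[t_0,t_1-2)$. Summing geometric series gives $\delta_1\le O(\sum_P\tau_t^2+\delta^2)$. Hence $\sum_P\tau_t^2=\Omega(\delta_1)$.

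The main term in Lemma 1(c) is an affine function of $Q_t$, with slope $-\frac12\beta_0^3s_t^2a_0^2$ and an intercept determined by the past. Let $Q_t^0$ be its root, or $0$ if the slope vanishes. Let $E_t$ be the event that either $|\alpha_t|>1/2$, or both $Q_t\ge c_1$ and $|Q_t-Q_t^0|\ge c_1$.

By Lemma 6(a), $E_t\cap E_{t+2}$ has probability at least $1/4$ given the past at time $t$. Apply (6) separately to the three residue classes of $t$ modulo $3$. With high probability, in every complete epoch,
$$\sum_{t\in P}\tau_t^2\mathbf 1_{E_t\cap E_{t+2}}\ge\tfrac14\sum_{t\in P}\tau_t^2-\tilde O(\delta)=\Omega(\delta_1).\tag{19}$$

Consider $t\in P$ for which $E_t\cap E_{t+2}$ holds. By Lemma 1(a), there is a constant $C_4$ such that $b^3s_t^2\le\Lambda^{-C_4}$ implies $\chi_t\ge1/2$.

If instead $b^3s_t^2>\Lambda^{-C_4}$, then $1/b\le\Lambda^{C_4}\delta^2$. The error in Lemma 1(c) is then $b^3s_t^2\,\tilde O(1/b+\delta^2)=o(b^3s_t^2)$. On $E_t$, the main term has absolute value $\Omega(b^3s_t^2)$.

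In both cases $|\chi_t|s_t=\Omega(\Lambda^{-C_4}\tau_t)$. The identity
$$G_t-\beta_1^2G_{t+2}=(1-\beta_1^2)R_t\chi_t\eta_t$$
and the bounds $Q_t,Q_{t+2}\ge c_1$ now give
$$d\,(G_t^2Q_t+G_{t+2}^2Q_{t+2})=\Omega(\Lambda^{-2C_4}R_{t_0}^2\tau_t^2).$$
Sum this over all such $t$, noting that each index appears at most twice. Together with (17) and (19), this proves (18).

*Step 3: the signal gained in each epoch is small.* Suppose that $t\in[t_0,t_1]$ and that $|\alpha_j|\le\bar\alpha$ for all $j<t$. The inequality $x\le(1+x^2)^2$ with $x=b^{3/2}\bar s_j$ gives
$$b^3\bar s_j^3\le b^{3/2}\tau_j^2 .$$
Hence, by (15),
$$Y_t^\star-Y_{t_0}^\star=\sum_{j=t_0}^{t-1}R_j\bar\eta_j(h_j^\star-\bar h_j)+\sum_{j=t_0}^{t-1}R_j\bar\eta_j\bar h_j+\tilde O\big(R_{t_0}b^{3/2}/\sqrt d\big).$$

In an epoch, $\sum_j\bar\eta_j^2=O(1/d)$. The first sum is therefore $\tilde O(R_{t_0}/\sqrt d)$, by (6) with the predictable weights $\min(R_j/R_{t_0},2)\,\bar\eta_j$.

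By Cauchy–Schwarz, the second sum is $O(R_{t_0}\sqrt{T/d}\,\bar\alpha^{k-1})$. We have $b^3\bar\alpha^{-2(k-1)}=\Lambda^{-2C_2(k-1)}n_\star(b)$, which is at least $T$ when $C$ is large. So the second sum is $O(R_{t_0}b^{3/2}/\sqrt d)$. Thus
$$|Y_t^\star|\le|Y_{t_0}^\star|+|Y_{t_0}|\,\tilde O(b^{3/2}/\sqrt d).\tag{20}$$

*Step 4: conclusion.* Put $Z_t=|Y_t^\star|/|Y_t|$. Suppose that there is a first time $t\le T$ with $|\alpha_t|>\bar\alpha$. By (18) and (20), each complete epoch that ends by time $t$ satisfies
$$Z_{t_1}\le\frac{Z_{t_0}+\tilde O(b^{3/2}/\sqrt d)}{1+\Lambda^{-C_3}} .$$
Since $Z_0=\tilde O(d^{-1/2})$, the value of $Z$ at the end of each of these epochs is $\tilde O(\Lambda^{C_3}b^{3/2}/\sqrt d)$. One more application of (20), followed by (16), gives the same bound for $|\alpha_t|$. For $C_2$ large, this is a contradiction. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* Use Lemma 6(b). Since $\phi_1(\alpha)=O(|\alpha|^{k-1})$, Theorem 2 applies with $n=\lfloor d^{k-1}/\log^Cd\rfloor$. By (1), the excess loss at overlap $o(1)$ is $\operatorname{Var}\sigma(z)-o(1)$. For the second claim, Lemma 6(c) verifies (5) with $\kappa=-\kappa_0\operatorname{sign}\mu$, so Theorem 1 applies.

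When $k\ge2$, we have $\phi_1(0)=0$, and so
$$\mu=3\,\mathbb E\big[(y-\sigma(u))^2\sigma'(z)\sigma'(u)^3\big]$$
with $z$ and $u$ independent. This is a polynomial in the coefficients of $\sigma$.

For $\sigma=\mathrm{He}_j$ with $j\ge3$ odd, $\mathbb E[\sigma']=\mathbb E[\sigma\sigma']=0$. Therefore
$$\mu=3j^4\,\mathbb E[\mathrm{He}_j^2\mathrm{He}_{j-1}]\;\mathbb E[\mathrm{He}_{j-1}^3].$$
Both factors are positive, because in each the three degrees have an even sum and satisfy the triangle inequality. The span in the statement contains such a $\mathrm{He}_j$. So $\mu$ is a nonzero polynomial on that span, and its zero set has measure zero. ∎

*Proof of Corollary 2.* We use the bound
$$\big|\mathbb E\,e^{i(pz+p'u)}\big|\le e^{-(1-|\alpha|)(p^2+p'^2)/2}.\tag{21}$$
Write $\sigma(u)=\operatorname{Re}(e^{i\omega u}P(u))$ and $\sigma'(u)=\operatorname{Re}(e^{i\omega u}S(u))$, where
$$P=1-ie^{iu},\qquad S=i\omega+(\omega+1)e^{iu},\qquad|S|^2=\omega^2+(\omega+1)^2+2\omega(\omega+1)\sin u .$$
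Up to terms of frequency at least $\omega-3$, the functions $\sigma$ and $\sigma^3$ vanish, and
$$\sigma^2=1+\sin u,\qquad\sigma'^2=\tfrac12|S|^2,\qquad\sigma\sigma'^3=\tfrac38|S|^2\operatorname{Re}(\bar PS)=\tfrac38|S|^2\cos u .$$

In $\phi_3$, the only terms with low frequency in both variables come from $-3\,\partial_z\sigma(z)^2\cdot\sigma(u)\sigma'(u)^3$. We have $\mathbb E[\cos z\cos u]=e^{-1}\cosh\alpha$ and $\mathbb E[\cos z\cos u\sin u]=0$. So (21) gives, for $\alpha\in[0,1]$,
$$\phi_3(\alpha)=-\frac9{8e}\big(\omega^2+(\omega+1)^2\big)\cosh\alpha+O\big(\omega^4e^{-(1-\alpha)(\omega-3)^2/2}\big).$$
A direct calculation gives
$$\phi_1(\alpha)=\omega^2e^{-\omega^2}\sinh(\omega^2\alpha)+(\omega+1)^2e^{-(\omega+1)^2}\cosh\big((\omega+1)^2\alpha\big).$$

We check Assumption 1 with $q=\omega^4$ and $\Lambda=\omega^{16}$. First, $\|r\|_{4q}=O(\omega\sqrt q)$. Second, $\phi_1,\phi_3,\nu$ and their derivatives are $O(\omega^6)$, because differentiating in $\alpha$ applies $\partial_z\partial_u$ under the expectation. Third, for $|\alpha|\le1/2$, (21) gives
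$$\mathbb E r^2\ge\mathbb E[\sigma(z)^2\sigma'(u)^2]-o(1)\ge\omega^2\,\mathbb E[(1+\sin z)(1+\sin u)]-o(1)\ge\omega^2/2 .$$
Since $\mathbb Er^4=O(\omega^4)$, the Paley–Zygmund inequality gives the last condition.

For the lower bound, $|\phi_1|\le2(\omega+1)^2e^{-\omega^2/2}$ on $[-\frac12,\frac12]$. So Theorem 2 applies with $n=\lfloor e^{\omega^2/2}\rfloor$ when $\varepsilon_0$ is small. On this range of overlaps, the excess loss is $\mathbb E\sigma^2-\mathbb E[\sigma(z)\sigma(u)]=1-o(1)$.

For the upper bound, take $\kappa=\omega^{-16}>0$, so that $\beta_0>0$. On $[0,1]$ we have $\phi_1\ge0$, and hence $\phi_1-\kappa\psi\ge\phi_1-\kappa\phi_3$. If $1-\alpha\ge10\omega^{-2}\log\omega$, then $\phi_3\le-1$. Otherwise $\phi_1\ge\omega^{-11}$ and $\kappa|\phi_3|=O(\omega^{-12})$. In both cases (5) holds, and Theorem 1 completes the proof. ∎
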